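\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\KLD}[2]{D_{\mathrm{KL}}(#1 \parallel #2)}
\newcommand{\Rin}{R_{\mathrm{in}}}
\newcommand{\Rout}{R_{\mathrm{out}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\title{Minimax Limits for Bayesian Supertrees Built from Subsplit Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that a distribution on rooted topologies with $n$ taxa is a subsplit Bayesian network (SBN), and that its restrictions to some taxon subsets are available without error.
How closely can a supertree method recover it in the worst case, if the method stores these references as SBNs or returns an SBN?
For two references that omit disjoint sets of $r$ taxa, we prove that the minimax KL-divergence is $(1+o(1))\,n\min\{r\log 2,\log n\}$ under either constraint, whereas $r\log 2n$ is attainable without them.
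For clade-conditional networks we also consider storing an SBN for every subset that omits $r$ taxa.
The worst-case total ambiguity in the subsplit probabilities is then of order exactly $\sqrt{nr}$, and the minimax KL-divergence lies between constant multiples of $\sqrt{nr}$ and $\sqrt{nr}\min\{r,\log n\}$.
\end{abstract}

\section*{Introduction}

A Bayesian phylogenetic analysis produces a probability distribution on trees.
When there are too many taxa for one analysis, it is natural to obtain \emph{reference distributions} on subsets of the taxa and assemble them into a \emph{supertree distribution}.
Deleting taxa necessarily loses some information.
More may be lost because distributions on trees are too large to tabulate and must be stored in compressed form.
We show that the second loss can be far greater than the first.

Whether restrictions determine their source is an old question in supertree analysis.
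\citet{SS} characterize the collections of subsets that determine a single tree, and \citet{BH} reconstruct pairs of trees from their pooled subtrees.
\citet{HD} study the convergence of maximum likelihood supertrees.
In these works the unknown is one tree or two, and not a distribution.

The closest work is that of \citet{KZM}.
They represent both the references and the supertree distribution by subsplit Bayesian networks (\emph{SBNs}) \citep{ZM}, using either clade-conditional distributions (\emph{CCDs}) \citep{HoD,La} or subsplit-conditional distributions (\emph{SCDs}).
They prove that their supertree support contains every tree consistent with the reference supports, and they fit probabilities on it by gradient descent.
In experiments with two references, each missing one taxon, the result is close to the truth in KL-divergence.
They give no bound on this divergence, and we know of none in later work.

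In this paper we ask for the best bound that any such method could have.
We take the truth to be an SBN on $n$ taxa and the references to be its exact restrictions.
For both CCDs and SCDs, with two references omitting disjoint sets of $r$ taxa, the best worst-case KL-divergence is
\[
(1+o(1))\,n\min\{r\log 2,\ \log n\}
\]
as soon as either the input or the output is in SBN form.
Thus one omitted taxon costs about $n$ bits, although its position can be described in about $\log_2 n$ bits.
With $\log_2 n$ omitted taxa, no such method has a better guarantee, to leading order, than returning the uniform distribution.

We then ask how much additional references can help.
For CCDs, a method given the SBN fits on all subsets that omit $r$ taxa still has worst-case divergence $\Omega(\sqrt{nr})$.
We show that this is tight up to a factor $O(\min\{r,\log n\})$, and that $\sqrt{nr}$ is the exact order of the worst-case ambiguity in the subsplit probabilities.
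In particular, using all $n$ leave-one-out references instead of two lowers the minimax divergence from $\Theta(n)$ to $\Theta(\sqrt n)$.

\section*{Methods}

\subsection*{Overview}

Topologies are rooted and bifurcating, the taxon set $X$ has size $n$, and logarithms are natural unless marked otherwise.
We write $H$ for entropy and $I$ for mutual information.
The restriction of a topology $\tau$ to $S\subseteq X$ is $\tau|_S$, and $q|_S$ is its law when $\tau\sim q$.

A \emph{design} is a list of subsets $X_1,\dots,X_K$ of $X$, each with at least two taxa.
Fix a design and one of the two SBN families.
A method receives information about an unknown member $q$ of that family and returns a distribution $\hat q$.
We study the \emph{minimax risk}
\[
\inf_{\text{methods}}\ \sup_q\ \KLD{q}{\hat q}
\]
for three classes of methods, with no limit on computation.
\begin{itemize}
\item For $\Rin$, the method sees only the SBN fit of each $q|_{X_i}$, defined below, and may return any distribution.
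\item For $\Rout$, the method sees each $q|_{X_i}$ in full and must return an SBN.
\item For $R$, the method sees only the fits and must return an SBN.
\end{itemize}
The method of \citet{KZM} is in the last class.
Clearly $\max\{\Rin,\Rout\}\le R$.

For comparison, consider a method subject to neither constraint.
A topology on $a\ge1$ taxa has
\[
E(a,b)=(2a-1)(2a+1)\cdots(2a+2b-3)
\]
extensions by $b$ further taxa.
If a reference on $S$ omits $r$ taxa, the choice $\hat q(\tau)=q|_S(\tau|_S)/E(n-r,r)$ satisfies $\hat q\ge q/(2n)^r$, and so
\begin{equation}\label{eq:free}
\KLD{q}{\hat q}\le r\log 2n .
\end{equation}

Our lower bounds use a standard inequality \citep{CT}.
Let $\sigma$ be random, let $\tau\sim q_\sigma$, and put $\bar q=\E q_\sigma$.
Then every fixed $\hat q$ satisfies
\begin{equation}\label{eq:info}
\E\,\KLD{q_\sigma}{\hat q}\ \ge\ H(\bar q)-\E H(q_\sigma)=I(\sigma;\tau).
\end{equation}

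\subsection*{Review of subsplit Bayesian networks}

A \emph{subsplit} $s=\{Y,Z\}$ is a pair of disjoint nonempty \emph{child clades}, and it \emph{divides} $U(s)=Y\cup Z$.
We identify a topology with its $n-1$ subsplits and give the root the formal parent $\pi_X=\{X,\emptyset\}$.
Call $s$ \emph{visible} in $S$ if both child clades meet $S$, and then write $\bar s=\{Y\cap S,Z\cap S\}$.
The map $s\mapsto\bar s$ is a bijection from the visible subsplits of $\tau$ to the subsplits of $\tau|_S$.
Subsplit probabilities therefore restrict linearly, as observed by \citet{KZM}:
\begin{equation}\label{eq:linear}
q|_S(\bar s)=\sum_{s\mapsto \bar s}q(s).
\end{equation}

The \emph{context} $\xi$ of $s\in\tau$ is $U(s)$ in the CCD case.
In the SCD case it is $(t,U(s))$, where $t$ is the parent of $s$.
An SBN has the form $q(\tau)=\prod_{s\in\tau}q(s\mid\xi)$.
We call the pair $(\xi,s)$ a \emph{feature}, and the vector of feature probabilities $p(\xi,s)$ of an arbitrary distribution $p$ its \emph{summary}.
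The \emph{SBN fit} of $p$ has conditionals $p(s\mid\xi)=p(\xi,s)/p(\xi)$, where $p(\xi)=\sum_s p(\xi,s)$.
By induction from the root, the fit has the same summary as $p$.
Seeing the fit is therefore equivalent to seeing the summary.

We need two further facts.
First, if $\hat q$ is an SBN, then $\E_p\log(1/\hat q)$ depends on $p$ only through its summary.
Hence the fit $p'$ minimizes $\KLD{p}{\cdot}$ over SBNs, and $H(p')=H(p)+\KLD{p}{p'}$.

Second, any distribution proportional to a product of nonnegative feature weights $w(\xi,s)$ is an SBN.
Its conditionals are $w(\xi,s)W(\xi')W(\xi'')/W(\xi)$, where $W(\xi)$ is the total weight of the subtrees in context $\xi$, and $\xi',\xi''$ are the contexts created by $s$.
In particular the uniform distribution is an SBN, so for every design
\begin{equation}\label{eq:uniform}
R\le\log\,(2n-3)!!\le n\log 2n .
\end{equation}

\subsection*{Estimating from one reference}

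We first show that about one bit per node suffices for each omitted taxon.

\begin{theorem}\label{thm:upper}
If some reference omits exactly $r\ge1$ taxa, then $R\le nr\log2+r\log 2n$ for CCDs, and $R\le nr\log 2+O(r\log^2n)$ for SCDs.
\end{theorem}

\begin{proof}
Let the reference be $p=q|_S$, and call the taxa outside $S$ \emph{hidden}.
Every topology has $m=n-r-1$ visible subsplits.
For the context $\xi$ of a visible subsplit with clade $U$, define a reduced context $\bar\xi$.
For CCDs, let $\bar\xi=U\cap S$.
For SCDs, let $\bar\xi=(\bar t,U\cap S)$ if the parent $t$ is visible or equals $\pi_X$, with $\bar\pi_X=\pi_S$.
Otherwise let $\bar\xi=U\cap S$ and call $\bar\xi$ an \emph{orphan}.
For an orphan, $p(\bar\xi,\bar s)$ means the probability of the subsplit $\bar s$, which the summary determines.

Let $\hat q$ be the SBN proportional to
\[
w(\tau)=\prod_{\text{visible }s\in\tau}p(\bar s\mid\bar\xi),
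\]
where $0/0=0$.
We claim that, in a context whose clade has $a\ge1$ taxa of $S$ and $b$ hidden taxa, the subtrees have total weight at most $E(a,b)$.
For $a=1$ all weights equal one.
For $a\ge2$, classifying the extensions of a topology by their root subsplit gives
\[
E(a,b)=\sum_{j=1}^b\binom bj(2j-3)!!\,E(a,b-j)+\sum_{j=0}^b\binom bjE(a_1,j)E(a_2,b-j)
\]
for all positive $a_1,a_2$ with sum $a$.
By induction, the first sum bounds the weight of the subtrees with invisible root.
The second sum, which is thus independent of $(a_1,a_2)$, bounds the rest, because $\sum_{\bar s}p(\bar s\mid\bar\xi)\le1$.
This proves the claim, and so $\hat q\ge w/(2n)^r$.

Let $g(\xi,\bar s)$ be the probability under $q$ that $\xi$ occurs and its subsplit is visible with restriction $\bar s$.
Put $g(\xi)=\sum_{\bar s}g(\xi,\bar s)$.
Write $H(q)$ as a sum of conditional entropies over contexts.
Conditioning on visibility and replacing $s$ by $\bar s$ can only decrease these, so
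\[
H(q)\ge\sum_{\xi,\bar s}g(\xi,\bar s)\log\frac{g(\xi)}{g(\xi,\bar s)}.
\]
Moreover $g(\xi,\bar s)\le p(\bar\xi,\bar s)$.
For any positive weights $\omega(\xi)$ we obtain, using $\log x\le x-1$,
\begin{align}
\KLD{q}{\hat q}&\le r\log2n+\sum_\xi g(\xi)\log\frac{p(\bar\xi)}{g(\xi)}\notag\\
&\le r\log2n+\sum_\xi g(\xi)\log\frac1{\omega(\xi)}+\Big[\sum_\xi\omega(\xi)p(\bar\xi)-m\Big].\label{eq:omega}
\end{align}

For CCDs take $\omega=2^{-r}$.
At most $2^r$ contexts have a given reduction, and $\sum_{\bar\xi}p(\bar\xi)=m$.
The bracket is thus nonpositive, and the CCD bound follows.

For SCDs, call the child clade of $t$ with fewer taxa of $S$ \emph{light}, breaking ties by a rule that depends only on $\bar t$.
If the light clade contains $k$ hidden taxa, put
\[
\omega(\xi)=n^{-k}\Big(\frac{1-1/n}{2}\Big)^{r-k}.
\]
Given $\bar\xi$, the context is determined by placing each hidden taxon in the light clade, the other clade, or neither.
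So these weights sum to at most $1$ for each $\bar\xi$.
For an orphan they sum to at most $r/n$, since then $k\ge1$.
The numbers $p(\bar\xi)$ sum to $m$ over orphans and to $m$ over non-orphans, so the bracket is at most $r$.

A given hidden taxon lies in the light clade of at most $1+\log_2n$ subsplits of $\tau$ that meet $S$.
Indeed, on the way to the root, the number of taxa of $S$ at least doubles at each such subsplit after the first.
Each subsplit has at most two children.
The middle term of \eqref{eq:omega} is therefore at most
\[
mr\log\frac{2}{1-1/n}+2r(1+\log_2n)\log n\le nr\log2+O(r\log^2n).\qedhere
\]
\end{proof}

\subsection*{Hiding information in omitted taxa}

Our examples are distributions on caterpillars.
An ordering $x_1,\dots,x_n$ of $X$ gives the caterpillar in which $x_1$ branches off at the root, then $x_2$, and so on.
This correspondence commutes with restriction, and the tree determines the ordering up to exchanging the last two taxa.

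Call a random ordering \emph{admissible} if the law of the next taxon, given the past, depends only on the set of remaining taxa (CCD), or on that set and the last taxon listed (SCD).
Its caterpillar is then distributed as an SBN.
An \emph{ordering event} has the form ``the taxa after $x$ are exactly $V$'' in the CCD case.
In the SCD case it has the form ``$x'$ comes directly after $x$, and the taxa after $x'$ are exactly $V$.''
The occurrence of a feature in the caterpillar is a disjoint union of ordering events.

Divide $X$ into \emph{markers} $M$ and a nonempty \emph{body} $B$.
A random set $P\subseteq M$ will travel to the bottom of the tree.
Every clade along the way contains $P$, so an SBN can consult it at every step, but no reference sees all of it.
The masking below is the coset coding of \citet{OW}.

Let $G$ be a finite vector space over $\F_2$.
Suppose that for each vector of \emph{labels} $c\in G^J$ we have an admissible random ordering $\rho_c$ of $B$.
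Let $\rho_{c,P}$ list $M\setminus P$ in a fixed order, then $B$ according to $\rho_c$, and then $P$ in a fixed order.
We identify subsets of $M$ with vectors in $\F_2^M$.
Write $I(c;\rho)$ for the mutual information between a uniform $c$ and a sample from $\rho_c$.

\begin{lemma}\label{lem:hide}
Let $C\subseteq G^J$ be a subspace and let $h:\F_2^M\to C$ be linear.
Suppose that the following hold for some $d\ge1$.
\begin{enumerate}
\item Any $d$ coordinates of a uniform element of $C$ are independent and uniform on $G$.
\item For each $i$, the restriction of $h$ to the coordinates in $M\setminus X_i$ is onto $C$.
\item For each $S\in\{X,X_1,\dots,X_K\}$ and each $P$, the probability of any ordering event on $S$ under $\rho_{c,P}$ depends on at most $d$ coordinates of $c$.
\end{enumerate}
Then $\min\{\Rin,\Rout\}\ge I(c;\rho)-\log2$.
\end{lemma}

\begin{proof}
For $\sigma\in G^J$, let $q_\sigma$ be the law of the caterpillar obtained by choosing $P$ uniformly, setting $c=\sigma+h(P)$, and sampling $\rho_{c,P}$.
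This ordering is admissible.
Before the body begins, the remaining set determines the whole past.
During the body, it determines $P$ and hence $c$.
After the body, the order is fixed.

Condition on $P\cap X_i$.
By assumption 2, $c$ is uniform on $\sigma+C$, and the ordering restricted to $X_i$ depends on the rest of $P$ only through $c$.
Thus $q_\sigma|_{X_i}$ depends only on the coset $\sigma+C$.
By assumptions 1 and 3, its summary does not depend on $\sigma$ at all.
Taking $\sigma$ uniform in \eqref{eq:info} gives $\Rin\ge I(\sigma;\tau)$.

A method competing for $\Rout$ returns the same SBN $\hat q$ for all $\sigma$ in a coset $C'$.
If $\sigma$ is uniform on $C'$, then so is $c$, given $P$.
By assumptions 1 and 3 with $S=X$, the average of $q_\sigma$ over $C'$ has the same summary as the average $\bar q$ over $G^J$.
Since $\hat q$ is an SBN,
\[
\E_{\sigma\in C'}\KLD{q_\sigma}{\hat q}
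=\E_{\bar q}\log\frac1{\hat q}-\E_{\sigma\in C'}H(q_\sigma)
\ge H(\bar q)-\E_{\sigma\in C'}H(q_\sigma).
\]
Averaging over cosets gives $\Rout\ge I(\sigma;\tau)$.

Finally, the full ordering is equivalent to the pair $(P,\rho)$.
The set $P$ is independent of $\sigma$, and given $P$ the map $\sigma\mapsto c$ is a bijection.
So $I(\sigma;P,\rho)=I(c;\rho)$.
Passing from the ordering to the tree loses at most $\log 2$.
\end{proof}

\subsubsection*{Few omitted taxa}

To match Theorem~\ref{thm:upper}, each step in the body must reveal nearly all of its label without changing the distribution of the next context.

\begin{lemma}\label{lem:walk}
Let $|B|=N\ge2$.
For either family there are admissible orderings $\rho_c$, $c\in G^{N-1}$, with the following properties.
The first taxon is uniform, as is the last.
The probability of each ordering event on $B$ depends on at most one label.
Moreover
\[
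I(c;\rho)\ge-(N-1)\log\Big(\frac1{|G|}+\frac{2(1+\log N)}{N-1}\Big).
\]
\end{lemma}

\begin{proof}
Choose the first taxon uniformly.
When $j\le N-1$ taxa remain, the \emph{state at level $j$} is the remaining set, together with the last taxon listed in the SCD case.
A \emph{move} at level $j\ge1$ is such a state together with a choice of the next taxon.
The moves are the edges of a bipartite graph between the states at levels $j$ and $j-1$.
Permutations of $B$ act transitively on these edges.
The degrees are $j$ at level $j$ and at least $N-j$ at level $j-1$.

Consider the polytope of distributions on moves for which each endpoint is uniform on its level.
It is nonempty, since it contains the uniform distribution.
The support of an extreme point has no cycle, because we could alternately add and subtract a small amount around one.
So this support has fewer edges than the graph has vertices.
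It therefore contains at most a fraction
\[
\beta_j=\frac1j+\frac1{N-j}
\]
of all moves.

For each $\gamma\in G$, let $\nu_{j,\gamma}$ be the image of this extreme point under an independent uniform permutation of $B$.
Draw $\gamma$ uniformly and then a move $m_j\sim\nu_{j,\gamma}$.
The expected number of labels whose support contains $m_j$ is at most $1+|G|\beta_j$.
By Jensen's inequality we can fix the permutations so that $H(\gamma\mid m_j)\le\log(1+|G|\beta_j)$, that is,
\[
I(\gamma;m_j)\ge-\log(1/|G|+\beta_j).
\]

Let $\rho_c$ move at level $j$ according to $\nu_{j,c_j}$ conditioned on the current state.
By induction, for every $c$, each state is uniform and $m_j$ has law $\nu_{j,c_j}$.
An ordering event specifies one move or the first taxon, so the first two properties hold.
For uniform $c$, the label $c_j$ is independent of all taxa listed before the move at level $j$.
The chain rule gives
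\[
I(c;\rho)\ge\sum_jI(c_j;m_j\mid\text{state at level }j)=\sum_jI(c_j;m_j).
\]
The bound follows from the convexity of $-\log$ and from $\sum_j\beta_j\le2(1+\log N)$.
\end{proof}

\begin{theorem}\label{thm:few}
Suppose that the $K$ references omit pairwise disjoint sets of $r$ taxa each, and that $N=n-Kr\ge2$.
Then, for CCDs and for SCDs,
\[
\min\{\Rin,\Rout\}\ge-(N-1)\log\Big(2^{-r}+\frac{2(1+\log N)}{N-1}\Big)-\log2.
\]
\end{theorem}

\begin{proof}
Let $M$ be the union of the omitted sets, so that $P$ is a $K$-tuple of vectors in $G=\F_2^r$.
Let $C$ consist of the constant vectors in $G^{N-1}$, and let every coordinate of $h(P)$ be the sum of the $K$ vectors.
Assumptions 1 and 2 of Lemma~\ref{lem:hide} hold with $d=1$.
Use the orderings of Lemma~\ref{lem:walk}.
Every reference contains $B$.
Given $P$, an ordering event on $X$ or $X_i$ is therefore certain, impossible, an ordering event on $B$, or a specification of the first or last body taxon.
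This verifies assumption 3.
\end{proof}

\subsubsection*{Many omitted taxa}

When the omitted sets are large, the markers can specify the order of a whole block of taxa.
We then no longer need a body common to all references.

\begin{theorem}\label{thm:many}
The following hold for CCDs and for SCDs as $n\to\infty$.
\begin{enumerate}
\item[(a)] If every reference omits at least $r=n^{1-o(1)}$ taxa and $\log K=o(r)$, then $\min\{\Rin,\Rout\}\ge(1-o(1))\,n\log n$.
\item[(b)] If every reference has at most $\mu n$ taxa, for a fixed $\mu<1/2$, then for any $K$ we have $\min\{\Rin,\Rout\}\ge(1-2\mu-o(1))\,n\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We will choose $M$ with $|B|=\Omega(n)$, and a block size $b=n^{1-o(1)}$ with $b=o(n)$.
Cut $B$ into $J=\lfloor|B|/b\rfloor$ blocks and a remainder.
Put $k=\lfloor\log_2b!\rfloor$ and let $G$ be the field with $2^k$ elements.
For each block, assign distinct orders of its taxa to the elements of $G$.
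The deterministic ordering $\rho_c$ lists the blocks in turn, with block $j$ in the order named by $c_j$, and then the remainder in a fixed order.
Thus
\[
I(c;\rho)=Jk\log2=(1-o(1))\,|B|\log n.
\]
Given $P$, the set of taxa after $x$ depends at most on the label of the block containing $x$.
So assumption 3 of Lemma~\ref{lem:hide} holds with $d=2$.
Assumption 1 holds for $C=\{(u+\alpha_jv)_{j\le J}:u,v\in G\}\cong\F_2^{2k}$, where the $\alpha_j\in G$ are distinct.

Take $h$ to be a uniformly random $2k\times|M|$ binary matrix.
Assumption 2 says that no nontrivial combination of its rows vanishes on any $M\setminus X_i$.
It remains to choose $M$ and $b$ so that this has positive probability.

For (a), put $\gamma=\max\{1/\log n,\sqrt{(\log K)/r}\}$, so that $\gamma=o(1)$ and $\log K=o(\gamma r)$.
Place each taxon in $M$ independently with probability $\gamma$.
By the Markov and Chernoff bounds, with probability at least $1/2-Ke^{-\gamma r/8}>0$ we have $|M|\le2\gamma n$ and $|M\setminus X_i|\ge\gamma r/2$ for all $i$.
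Fix such an $M$ and take $b=\lfloor\gamma r/(8\log_2n)\rfloor$, so that $2k\le\gamma r/4$.
Then assumption 2 fails with probability at most $K2^{2k-\gamma r/2}=o(1)$.

For (b), fix a small $\epsilon>0$ and take $|M|=\lceil(2\mu+\epsilon)n\rceil$ and $b=\lfloor n/\log^2n\rfloor$, so that $k=o(n)$.
A given nontrivial combination of rows has at most $\mu n$ nonzero entries with probability $e^{-\Omega(n)}$.
So with probability $1-o(1)$ none is supported inside a reference.
Since $\epsilon$ is arbitrary, (b) follows.
\end{proof}

\subsection*{Complete designs}

The \emph{complete design} consists of all subsets that omit $r$ taxa, where $1\le r\le n-2$.
Throughout this subsection we work with CCDs and write $\ell=\sqrt{nr}$.

\subsubsection*{Subsplit probabilities}

Define the \emph{excess} of $s=\{Y,Z\}$ and the size of its smaller child by
\[
e(s)=\max\{|Y|,\ |Z|,\ n-|U(s)|\}-n/2,\qquad k(s)=\min\{|Y|,|Z|\}.
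\]
Subsplits of small excess lie near the centroid of the tree.
We show that each tree has few of them, and that the complete design leaves little ambiguity anywhere else.

\begin{lemma}\label{lem:central}
Let $0\le\delta<n/6$.
In any topology, after at most four exceptions are discarded, the subsplits with $e(s)\le\delta$ satisfy $\sum k(s)\le4\delta$.
Consequently, for every $\delta\ge0$, a topology has at most $6\delta+4$ subsplits with $e(s)\le\delta$.
\end{lemma}

\begin{proof}
These subsplits divide clades of size at least $n/2-\delta>n/3$.
No three such clades are pairwise disjoint, so they are covered by two chains.
Let $s_1,\dots,s_m$ be the subsplits on one chain, from the top.
Then $|U(s_2)|\le n/2+\delta$ and $|U(s_m)|\ge n/2-\delta$.
Also $k(s_j)\le|U(s_j)|-|U(s_{j+1})|$ for $j<m$.
Hence $\sum_{1<j<m}k(s_j)\le2\delta$, and we discard the two ends of each chain.
The last assertion follows because $k(s)\ge1$, and it is trivial for $\delta\ge n/6$.
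\end{proof}

The next lemma concerns signed measures with vanishing marginals, as in the theory of bounded indistinguishability \citep{BIVW}.
Chebyshev extrapolation along a noise operator is a known device; see \citet{EI}.
We apply it with a signed operator and a weighted norm.

\begin{lemma}\label{lem:conc}
Let $\Delta$ be a real function on strings of length $n$ over a finite alphabet.
Suppose that its sum over any $r$ coordinates, with the others fixed, is zero.
Fix a symbol $a$, and let $n/2+w(x)$ be its number of occurrences in $x$.
Then for $u\ge0$,
\[
\sum_{x:\,w(x)\ge u\ell}|\Delta(x)|\le e^{(4-u)r}\,\|\Delta\|_1 .
\]
\end{lemma}

\begin{proof}
Assume $\|\Delta\|_1=1$, and let $\Psi(\lambda)=\sum_x|\Delta(x)|e^{\lambda w(x)}$.
For $0\le\theta<1$, give the symbol $a$ weight $1+\theta$ and every other symbol weight $1-\theta$.
Multiplying weights over coordinates defines a weighted $\ell_1$ norm, and
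\[
\|\Delta\|_{(\theta)}=(1-\theta^2)^{n/2}\,\Psi(\lambda_\theta),\qquad\lambda_\theta=\log\frac{1+\theta}{1-\theta}.
\]

Fix $\theta=\frac12\sqrt{r/n}$.
On signed measures on the alphabet, let $T_\epsilon$ subtract $\epsilon$ times the total mass from the entry at $a$.
The coefficient of $\epsilon^j$ in $T_\epsilon^{\otimes n}\Delta$ is built from sums of $\Delta$ over $j$ coordinates.
So $T_\epsilon^{\otimes n}\Delta$ is a polynomial in $\epsilon$ of degree less than $r$, and its value at $0$ is $\Delta$.

Let $\epsilon_0=\theta/(1+\theta)$ and $\epsilon\in[\epsilon_0/2,\epsilon_0]$.
Put $\theta'=\theta-\epsilon(1+\theta)\in[0,\theta/2]$.
In one coordinate, the image of the unit mass at $a$ has weighted norm $(1-\epsilon)(1+\theta)=1+\theta'$.
The image of any other unit mass has weighted norm $1-\theta+\epsilon(1+\theta)=1-\theta'$.
Since $\lambda_{\theta'}\le\lambda_\theta/2$, the triangle inequality and Jensen's inequality give
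\[
\|T_\epsilon^{\otimes n}\Delta\|_{(\theta)}\le\|\Delta\|_{(\theta')}\le\Psi(\lambda_{\theta'})\le\max\{1,\Psi(\lambda_\theta)^{1/2}\}.
\]

By the extremal property of Chebyshev polynomials, a real polynomial of degree at most $r$ bounded by $1$ on $[\epsilon_0/2,\epsilon_0]$ is bounded at $0$ by $(3+\sqrt8)^r\le6^r$.
Applying this after a linear functional that norms $\Delta$ yields
\[
(1-\theta^2)^{n/2}\,\Psi(\lambda_\theta)\le6^r\max\{1,\Psi(\lambda_\theta)^{1/2}\}.
\]
Thus $\Psi(\lambda_\theta)\le36^r(1-\theta^2)^{-n}\le36^re^{r/3}\le e^{4r}$.
Finally $\lambda_\theta\ell\ge2\theta\ell=r$, and Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:l1}
Let $f$ and $f'$ be the subsplit probabilities of two arbitrary distributions whose restrictions have equal CCD summaries throughout the complete design.
Put $\Delta=f'-f$ and $D=\sum_s|\Delta(s)|$.
Then $D=O(\ell)$, and for $u\ge0$,
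\begin{equation}\label{eq:tail}
\sum_{s:\,e(s)\ge u\ell}|\Delta(s)|\le9De^{(4-u)r}.
\end{equation}
\end{theorem}

\begin{proof}
An ordered pair $(Y,Z)$ of disjoint, possibly empty sets is a string over three symbols.
Regard $\Delta$ as a symmetric function of such pairs, extending it by
\[
\Delta(Y,\emptyset)=\Delta(\emptyset,Y)=-\sum_{Z\ne\emptyset}\Delta(Y,Z)\quad(Y\neq\emptyset),\qquad\Delta(\emptyset,\emptyset)=0.
\]
The extension has $\ell_1$ norm at most $6D$.
All its row sums $\sum_Z\Delta(Y,Z)$ vanish.
For $Y=\emptyset$ this holds because $f$ and $f'$ both sum to $n-1$.

Consider its marginal on a set $S$ of size $n-r$.
By \eqref{eq:linear}, the marginal vanishes at pairs of nonempty sets.
It is symmetric and has zero row sums, so it vanishes everywhere.
Apply Lemma~\ref{lem:conc} to each of the three symbols.
Each subsplit is represented by two strings, so we obtain \eqref{eq:tail}.

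For $u=7$, the right side of \eqref{eq:tail} is at most $D/2$.
Since $|\Delta|\le f+f'$, Lemma~\ref{lem:central} gives $D/2\le2(42\ell+4)$.
\end{proof}

\subsubsection*{KL-divergence}

We now turn Theorem~\ref{thm:l1} into a bound on entropy.
For a nonnegative vector $a$ indexed by subsplits, put $|a|=\sum_sa(s)$, $a(U)=\sum_{U(s)=U}a(s)$, and
\[
\Phi(a)=\sum_sa(s)\log\frac{a(U(s))}{a(s)}.
\]
A CCD with subsplit probabilities $f$ has entropy $\Phi(f)$.
Call $\kappa\ge0$ a \emph{code} if it sums to at most one over the subsplits of each clade.
Gibbs' inequality gives $\Phi(a)\le\sum_sa(s)\log(1/\kappa(s))$ for every code.
The usual bounds on the entropy of a mixture, applied to each clade, give
\begin{equation}\label{eq:mix}
0\le\Phi(a+b)-\Phi(a)-\Phi(b)\le\sum_U(a+b)(U)\,h_2\Big(\frac{b(U)}{(a+b)(U)}\Big),
\end{equation}
where $h_2\le\log2$ is the binary entropy.

\begin{lemma}\label{lem:phi}
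Let $S$ omit $r$ taxa.
If $a,b\ge0$ have the same restriction $\bar a$ to $S$ in the sense of \eqref{eq:linear}, then $\Phi(a)-\Phi(b)\le(r+1)(|a|+|b|)\log2$.
\end{lemma}

\begin{proof}
A clade has at most $2^r$ invisible subsplits, and at most $2^r$ visible ones with any given restriction.
So we obtain a code by assigning $2^{-r-1}$ to each invisible $s$ and $2^{-r-1}\bar a(\bar s)/\bar a(U(\bar s))$ to each visible $s$.
Hence $\Phi(a)\le\Phi(\bar a)+(r+1)|a|\log2$.

At most $2^r$ clades have a given intersection with $S$.
So $\kappa(\bar s)=2^{-r}\sum_{s\mapsto\bar s}b(s)/b(U(s))$ is a code on $S$.
Hence $\Phi(\bar a)\le\Phi(b)+r|b|\log2$.
\end{proof}

\begin{theorem}\label{thm:klupper}
For CCDs and the complete design, $R=O(\ell\min\{r,\log n\})$.
\end{theorem}

\begin{proof}
The distributions with the given reference summaries form a compact convex set.
We return its member $q'$ of maximum entropy, following the principle of \citet{To}.
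It is a CCD, since otherwise its fit would be a member with larger entropy.
The derivative of $H$ at $q'$ in the direction of the truth $q$ is nonpositive, so
\[
\KLD{q}{q'}\le H(q')-H(q).
\]
Let $f,f'$ be the subsplit probabilities of $q,q'$, and let $\Delta_\pm$ be the positive and negative parts of $\Delta=f'-f$.
Applying \eqref{eq:mix} with $a=\min\{f,f'\}$ gives
\[
H(q')-H(q)\le A+\Phi(\Delta_+)-\Phi(\Delta_-),\qquad
A=\sum_Uf'(U)\,h_2\Big(\frac{\Delta_+(U)}{f'(U)}\Big).
\]

We first show that $A=O(\ell)$.
For all $\eta>0$ we have $h_2(x)\le x\log(1/x)+x\le x\log(1/\eta)+\eta$.
Write $d_U=\big||U|-n/2\big|$ and take $\eta_U=\max\{1/n,e^{-d_U/\ell}\}$.
Then
\[
A\le\sum_Uf'(U)\eta_U+\sum_s\Delta_+(s)\min\{\log n,\ d_{U(s)}/\ell\}.
\]
A topology has at most four clades of any one size $i\ge n/4$.
So the first sum is at most $1+ne^{-n/(4\ell)}+4\sum_ie^{-|i-n/2|/\ell}=O(\ell)$.

In the second sum, the subsplits with $d_{U(s)}\le2\max\{e(s),\ell\}$ contribute $O(D)=O(\ell)$, by integrating \eqref{eq:tail} over $u$.
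Any other subsplit has $|U(s)|>n/2$, since otherwise $d_{U(s)}\le e(s)$.
Within one topology these other subsplits are therefore nested.
Along their chain $d_{U(s)}$ exceeds $2\ell$ and at least halves at each step, so there are at most $\log_2n$ of them.
As $\Delta_+\le f'$, they contribute $O(\log^2n)=O(\ell)$.

It remains to bound $\Phi(\Delta_+)-\Phi(\Delta_-)$.
Fix a set $S$ in the design.
The vectors $\Delta_+$ and $\Delta_-$ have the same restriction to $S$, so Lemma~\ref{lem:phi} gives the bound $O(r\ell)$.
This proves the theorem for $r\le\log n$.

Now let $r>\log n$ and $\delta=8\ell$.
If $\delta\ge n/6$, the theorem follows from \eqref{eq:uniform}, so assume $\delta<n/6$.
By \eqref{eq:tail}, the subsplits with $e(s)>\delta$ have total $|\Delta|$-mass at most $18n^{-3}$.
Call $s$ \emph{wide} if each child clade contains more than $4\delta$ taxa of $S$, and let $b_\pm$ be the wide parts of $\Delta_\pm$.
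Wideness depends only on $\bar s$, so $b_+$ and $b_-$ have the same restriction.
A wide subsplit with $e(s)\le\delta$ must be one of the exceptions in Lemma~\ref{lem:central}.
Thus $|b_+|+|b_-|=O(1)$, and Lemma~\ref{lem:phi} gives $\Phi(b_+)-\Phi(b_-)=O(r)=O(\ell)$.

Let $a=\Delta_+-b_+$.
On its support $k(s)\le4\delta+r$, so Lemma~\ref{lem:central} gives
\[
\sum_sa(s)k(s)\le4\delta+4(4\delta+r)+18n^{-2}=O(\ell).
\]
The code $\kappa(s)=(2n)^{-k(s)}$ shows that $\Phi(a)=O(\ell\log n)$.
Finally, \eqref{eq:mix} yields
\[
\Phi(\Delta_+)-\Phi(\Delta_-)\le\Phi(a)+D\log2+\Phi(b_+)-\Phi(b_-)=O(\ell\log n).\qedhere
\]
\end{proof}

\subsubsection*{Ambiguity near the centroid}

Finally we show that the ambiguity allowed by Theorem~\ref{thm:l1} does occur.
We perturb the uniform ordering by a parity function times a polynomial of low degree.
This is the standard form of a signed measure with vanishing marginals; see \citet{BMTW}.
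Here we need the perturbation to be large on about $\ell$ levels at once, and to remain consistent with a distribution on trees.

\begin{lemma}\label{lem:poly}
Let $1\le r\le N$.
There is a polynomial $\varphi$ of degree less than $r$ such that the numbers $\alpha_v=\binom Nv\varphi(v)$, $0\le v\le N$, lie in $[0,1]$, and $\alpha_v\ge2/3$ whenever $|v-N/2|\le\sqrt{rN}/4$.
\end{lemma}

\begin{proof}
Put $y=v-N/2$.
The product formula for the gamma function gives
\[
\binom Nv^{-1}=\frac{\Gamma(N/2+1)^2}{N!}\prod_{j\ge1}\Big(1-\frac{y^2}{(N/2+j)^2}\Big)^{-1}=\sum_{i\ge0}a_iy^{2i},
\]
with all $a_i\ge0$.
Let $\varphi$ consist of the terms with $2i<r$.
Then $\alpha_v$ is the probability that $i<r/2$ when $i$ is drawn with weights $a_iy^{2i}$.
Suppose $|y|\le\sqrt{rN}/4\le N/4$.
Logarithmic differentiation shows that the mean of $i$ is
\[
\sum_{j\ge1}\frac{y^2}{(N/2+j)^2-y^2}\le\frac43y^2\cdot\frac2N\le\frac r6 .
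\]
Markov's inequality gives $\alpha_v\ge2/3$.
\end{proof}

\begin{theorem}\label{thm:kllower}
There is an absolute constant $c_0>0$ such that the following holds for $n\ge100$ and $1\le r\le n-2$.
For CCDs and any design whose references each omit at least $r$ taxa, $\Rin\ge c_0\ell$.
Moreover, some two CCDs with the same reference summaries have subsplit probabilities at $\ell_1$ distance at least $c_0\ell$.
\end{theorem}

\begin{proof}
An ordering is a path from $X$ to $\emptyset$ through the subsets of $X$.
For $a\notin V$, let $(V,a)$ denote the edge from $V\cup\{a\}$ to $V$.
A uniform ordering uses it with probability $f_0(V,a)=1/\big(n\binom{n-1}{|V|}\big)$.
Take $\varphi$ from Lemma~\ref{lem:poly} with $N=n-2$.
For $\sigma\in\{\pm1\}^X$ define
\[
f_\sigma(V,a)=f_0(V,a)+\frac{(-1)^{|V|}}{8n(n-1)}\sum_{b\ne a}(\sigma_a-\sigma_b)\,\varphi(|V\setminus\{b\}|).
\]
With $v=|V|$ and $\alpha_{-1}=\alpha_{n-1}=0$, we have
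\begin{equation}\label{eq:sumphi}
\begin{split}
\sum_{b\ne a}\varphi(|V\setminus\{b\}|)&=v\varphi(v-1)+(n-1-v)\varphi(v)\\
&=n(n-1)f_0(V,a)(\alpha_{v-1}+\alpha_v).
\end{split}
\end{equation}
Hence $|f_\sigma-f_0|\le f_0/2$.
At any set $U$, the outflow minus the inflow of the perturbation is a multiple of
\[
\sum_{a\ne b}(\sigma_a-\sigma_b)\,\varphi(|U\setminus\{a,b\}|),
\]
which vanishes by antisymmetry.
So $f_\sigma$ is a positive unit flow.
The Markov chain that leaves each set in proportion to this flow is an admissible ordering, and it uses each edge with probability $f_\sigma$.
Let $q_\sigma$ be the resulting CCD.

Let a reference on $S$ omit the set $O$, where $|O|\ge r$.
In the restricted ordering, the taxa after $a$ are exactly $V_0$ with probability $\sum_{Q\subseteq O}f_\sigma(V_0\cup Q,a)$.
For each $b$, the quantity $\varphi(|(V_0\cup Q)\setminus\{b\}|)$ is a polynomial of degree less than $|O|$ in the indicator variables of $Q$.
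Its alternating sum over $Q$ is therefore zero.
So the reference summaries do not depend on $\sigma$.

Let $\mathcal W$ be the set of integers $v$ with $|v-N/2|\le\sqrt{rN}/4$.
Then $|\mathcal W|\ge\sqrt{rN}/2-1=\Omega(\ell)$, and every $v\in\mathcal W$ is at least $2$.
The caterpillar $\tau$ therefore determines the taxon $a_v$ that has exactly $v$ taxa after it.
Let $\sigma$ be uniform, let $\tau\sim q_\sigma$, and set
\[
F(\sigma,\tau)=\sum_{v\in\mathcal W}(-1)^v\sigma_{a_v}.
\]
For $|V|=v\in\mathcal W$, equation \eqref{eq:sumphi} gives
\begin{equation}\label{eq:corr}
\E\big[(-1)^v\sigma_af_\sigma(V,a)\big]=\tfrac18f_0(V,a)(\alpha_{v-1}+\alpha_v)\ge\tfrac1{12}f_0(V,a).
\end{equation}
Since $f_0$ sums to one on each level, $\E F\ge|\mathcal W|/12$.

If $\sigma'$ is an independent copy of $\sigma$, then $F(\sigma',\tau)$ is a sum of $|\mathcal W|$ independent uniform signs.
The variational formula for KL-divergence gives, with $\lambda=1/12$,
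\[
I(\sigma;\tau)\ge\lambda\,\E F(\sigma,\tau)-\log\E e^{\lambda F(\sigma',\tau)}\ge|\mathcal W|\Big(\frac\lambda{12}-\frac{\lambda^2}2\Big)=\frac{|\mathcal W|}{288}.
\]
The bound on $\Rin$ follows from \eqref{eq:info}.

For $|V|\ge2$, $f_\sigma(V,a)$ is the probability of the subsplit $\{V,\{a\}\}$.
By \eqref{eq:corr} and $\E\sigma_a=0$, the expected $\ell_1$ distance between $f_\sigma$ and $f_0$ on these subsplits is at least $|\mathcal W|/12$.
A constant $\sigma$ gives $f_\sigma=f_0$, so the second assertion follows.
\end{proof}

\section*{Results}

\subsection*{Two references}

For two references the bounds agree, including their leading constants.

\begin{theorem}\label{thm:two}
Let two references omit disjoint sets of $r$ taxa each.
For CCDs and for SCDs, each of $\Rin$, $\Rout$ and $R$ equals
\[
(1+o(1))\,n\min\{r\log2,\ \log n\}
\]
as $n\to\infty$, uniformly over $1\le r\le n/2$.
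\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} when $r\le\log_2n$, and \eqref{eq:uniform} otherwise.
For $r\le n/\log n$, apply Theorem~\ref{thm:few} with $N=n-2r=(1-o(1))n$.
The coefficient of $N-1$ there is $r\log2-O(1/\log n)$ if $2^r\le n/\log^2n$, and at least $\log n-O(\log\log n)$ otherwise.
For $r>n/\log n$, apply Theorem~\ref{thm:many}(a).
\end{proof}

The design in the experiments of \citet{KZM} has $r=1$.
For it, Theorems~\ref{thm:upper} and~\ref{thm:few} place all three risks within $O(\log^2n)$ of $n\log2$, against $\log2n$ in \eqref{eq:free}.
No change to the support algorithm, the loss function or the optimizer can remove this gap.
A sublinear guarantee for this design requires giving up the SBN form at both the input and the output.

\subsection*{Many references}

\begin{theorem}\label{thm:complete}
Consider CCDs and the design of all subsets that omit $r$ taxa, where $n\ge100$ and $1\le r\le n-2$.
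The largest $\ell_1$ distance between the subsplit probabilities of two CCDs with the same reference summaries is $\Theta(\sqrt{nr})$.
Moreover, for absolute constants $c_0,c_1>0$,
\[
c_0\sqrt{nr}\ \le\ \Rin\ \le\ R\ \le\ c_1\sqrt{nr}\,\min\{r,\log n\}.
\]
The upper bound has the correct order when $r$ is bounded, and also when $r\ge(1/2+\epsilon)n$ for a fixed $\epsilon>0$.
\end{theorem}

\begin{proof}
Combine Theorems~\ref{thm:l1}, \ref{thm:klupper} and~\ref{thm:kllower}.
The last case follows from Theorem~\ref{thm:many}(b).
\end{proof}

The improvement over two references comes late.
With $K\le n-2$ distinct leave-one-out references, Theorem~\ref{thm:few} gives risk at least $(n-K)\log2-O(\log n)$.
The risk is therefore still linear with $99\%$ of these references, while for CCDs $\Rin$ and $R$ are $\Theta(\sqrt n)$ with all of them.
Similarly, by Theorem~\ref{thm:many}(a), any $e^{o(n)}$ references that each omit $1\%$ of the taxa leave all three risks at $(1+o(1))\,n\log n$.

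\section*{Discussion}

We have determined the worst-case accuracy of SBN supertree methods for two references that omit equally many taxa, and bounded it within a logarithmic factor for CCD fits on complete designs.
The two-reference lower bound arises because an SBN can use the presence of a taxon as memory.
Deleting that taxon produces a mixture, and fitting an SBN to the mixture discards its long-range correlations.

Two other lines of work are related.
\citet{KML} give a mixture of two trees that no SBN represents, and use mixtures of SBNs for variational inference.
Our examples show that such mixtures arise by restriction even when the truth is an SBN, and we measure the resulting loss.
\citet{KBD} use the entropy of a CCD to detect rogue taxa.
The example in the Appendix shows that deleting one taxon can raise the entropy of the CCD fit from a constant to order $n$.

Our bounds are worst-case statements, and they do not conflict with good performance on particular data sets.
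The examples attaining the sharp constants can have exponentially large supports, although four trees already give a linear lower bound.
We have not shown that these distributions arise as posteriors from sequence data.
Nor do we claim that the estimators in our upper bounds can be computed efficiently.

Two questions about complete designs remain.
For intermediate $r$, the KL bounds in Theorem~\ref{thm:complete} differ by the factor $\min\{r,\log n\}$.
In addition, that theorem concerns CCD summaries.
SCD summaries or full references carry more information and might permit a risk below $\sqrt{nr}$.

\begin{thebibliography}{99}

\bibitem[Basire and Hendriksen(2026)]{BH}
S.~Basire and M.~Hendriksen. Tree buckets and the reconstruction of pairs of phylogenetic trees. arXiv:2608.25446, 2026.

\bibitem[Bogdanov et~al.(2016)]{BIVW}
A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. In \emph{CRYPTO}, 2016.

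\bibitem[Bogdanov et~al.(2019)]{BMTW}
A.~Bogdanov, N.~S. Mande, J.~Thaler, and C.~Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326, 2019.

\bibitem[Cover and Thomas(2006)]{CT}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Eskenazis and Ivanisvili(2020)]{EI}
A.~Eskenazis and P.~Ivanisvili. Polynomial inequalities on the Hamming cube. \emph{Probability Theory and Related Fields}, 178, 2020.

\bibitem[Ho and Dinh(2021)]{HD}
L.~S.~T. Ho and V.~Dinh. Convergence of maximum likelihood supertree reconstruction. arXiv:2105.01723, 2021.

\bibitem[H\"ohna and Drummond(2012)]{HoD}
S.~H\"ohna and A.~J. Drummond. Guided tree topology proposals for Bayesian phylogenetic inference. \emph{Systematic Biology}, 61, 2012.

\bibitem[Karcher et~al.(2021)]{KZM}
M.~Karcher, C.~Zhang, and F.~A. Matsen~IV. Variational Bayesian supertrees. arXiv:2104.11191, 2021.

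\bibitem[Klawitter et~al.(2024)]{KBD}
J.~Klawitter, R.~Bouckaert, and A.~J. Drummond. Skeletons in the forest: using entropy-based rogue detection on Bayesian phylogenetic tree distributions. Preprint, 2024.

\bibitem[Kviman et~al.(2023)]{KML}
O.~Kviman, R.~Mol\'en, and J.~Lagergren. Improved variational Bayesian phylogenetic inference using mixtures. arXiv:2310.00941, 2023.

\bibitem[Larget(2013)]{La}
B.~Larget. The estimation of tree posterior probabilities using conditional clade probability distributions. \emph{Systematic Biology}, 62, 2013.

\bibitem[Ozarow and Wyner(1984)]{OW}
L.~H. Ozarow and A.~D. Wyner. Wire-tap channel II. \emph{AT\&T Bell Laboratories Technical Journal}, 63, 1984.

\bibitem[Steel and Sanderson(2009)]{SS}
M.~Steel and M.~J. Sanderson. Characterizing phylogenetically decisive taxon coverage. arXiv:0906.4875, 2009.

\bibitem[Tops{\o}e(1979)]{To}
F.~Tops{\o}e. Information-theoretical optimization techniques. \emph{Kybernetika}, 15, 1979.

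\bibitem[Zhang and Matsen(2018)]{ZM}
C.~Zhang and F.~A. Matsen~IV. Generalizing tree probability estimation via Bayesian networks. In \emph{NeurIPS}, 2018.

\end{thebibliography}

\appendix

\section*{Appendix}

\subsection*{An example with four trees}

We work through Lemma~\ref{lem:hide} with markers $x,y$ and body $ABCDEF$.
One reference omits $x$ and the other omits $y$.
The first label decides whether $A$ and $B$ are exchanged, and the second whether $D$ and $E$ are exchanged.
We set $c_j=\sigma_j+|P|\bmod2$.
Each $q_\sigma$ is uniform on four caterpillars, and is both a CCD and an SCD.
Two of these distributions are shown below.
\[
\begin{array}{c|c|c}
P&\sigma=00&\sigma=01\\\hline
\emptyset&xy\ ABC\ DEF&xy\ ABC\ EDF\\
\{x\}&y\ BAC\ EDF\ x&y\ BAC\ DEF\ x\\
\{y\}&x\ BAC\ EDF\ y&x\ BAC\ DEF\ y\\
\{x,y\}&ABC\ DEF\ xy&ABC\ EDF\ xy
\end{array}
\]

Delete $y$.
In either column, $x$ comes first or last with equal probability.
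Given its position, each pair is exchanged with probability $1/2$.
The two exchanges agree in the left column and disagree in the right.
No feature records both, because $C$ stands between the pairs.
Both restrictions therefore have the same SBN fit, which is uniform on eight trees.
The same happens when we delete $x$.

Now use $m$ triples in place of two, so that $n=3m+2$.
We obtain $2^m$ distributions $q_\sigma$, each uniform on four trees, with identical reference summaries.
A single tree reveals $P$ and $c$, and hence $\sigma$.
So the supports are pairwise disjoint and $I(\sigma;\tau)=m\log2$.
The proof of Lemma~\ref{lem:hide} gives
\[
\min\{\Rin,\Rout\}\ge\frac{n-2}{3}\log2,
\]
even if the truth is known to be supported on four trees.
The loss as computed by \citet{KZM} compares each reference SBN with the SBN fit of the restricted candidate, so it is zero at all $2^m$ of these distributions.

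\end{document}
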